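\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\med}{\operatorname{med}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\lo}{\underline{T}}
\newcommand{\hi}{\overline{T}}

\begin{document}
\title{Exact Control Limits in Polynomially Many Arithmetic Operations for Cognitive Cloud Data Centers and Markov-Modulated Queues with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cognitive cloud data center (DC), online tasks preempt batch tasks, and batch tasks are admitted up to a control limit that depends on the online load. Ni, Zhang and Li bounded these limits and estimated them with a neural network, because solving the decision process is slow. We compute them exactly, without enumerating the states, when the total of the holding and interruption costs is nondecreasing, convex and piecewise polynomial. For $d$ limits between $0$ and $N$, the algorithm examines at most $d\log_2(N+1)+1$ policies. Its number of arithmetic operations is polynomial in $\log N$, the number of virtual machines (VMs), and the number and degree of the cost pieces. The count does not otherwise depend on the rates, rewards or discount rate, and the average criterion is included. The main tool is a bound that permits bisection in $d$ dimensions: every vector of limits is optimal for suitably adjusted rewards, and the largest adjustment shows which limit can be moved and in which direction. The method applies to a general class of convex single-buffer problems in a Markov environment. Under discounting, it also gives an $\varepsilon$-optimal policy in a number of bit operations polynomial in the input length and $\log(1/\varepsilon)$. Without convexity, the general class is NP-hard.
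\end{abstract}

\section{Introduction}
Cloud providers run online services and batch jobs on the same machines. Online demand is served first, so the capacity left for batch work rises and falls at random. A batch task admitted at the wrong time waits or is interrupted, while a rejected task is lost revenue. Ni, Zhang and Li \cite{NZL} modelled this trade-off as a cognitive DC and studied policies with one control limit for each value of the online load. They identified the computation of these limits as the main practical obstacle. They derived lower and upper bounds and trained a neural network to estimate the values in between.

The same obstacle appears throughout the control of queues and inventories. Convexity arguments show that a few thresholds describe an optimal policy \cite{Koole,KLT,Sec}, but they do not locate the thresholds. Value iteration, policy iteration, linear programming \cite{Put,Ye} and general index algorithms \cite{NM} work on the whole state space. Their cost is at least proportional to the buffer size $N$, although the answer has only about $d\log_2N$ bits. The approximation schemes of \cite{Hal} are polynomial in $\log N$, but they are also polynomial in the horizon and in $1/\varepsilon$.

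Faster exact methods are known in special cases. A single limit can be found by bisection on Naor's inequalities \cite{Naor}. When an inventory can be replenished without a capacity constraint, the limits for the different environment states can be found one after another \cite{CS}. With finite arrival and service rates, all the limits depend on one another. A fixed policy can be evaluated quickly by doubling techniques \cite{LR,AMNR}. For optimization in general one-counter decision processes, however, the approximation algorithm of \cite{BBEK} takes exponential time, and finding a good policy described by intervals is NP-hard \cite{AMNR}.

We investigate the class of problems in which
\begin{enumerate}
\item one buffer has levels $0,\dots,N$, with $N$ written in binary;
\item a finite Markov environment is observed but not controlled;
\item there are $d$ kinds of decision, each moving the level by one unit, and the costs are convex and piecewise polynomial in the level.
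\end{enumerate}
Section II gives the precise assumptions. The contributions are as follows.
\begin{enumerate}
\item Every vector of limits is shown to be optimal for a computable vector of \emph{supporting prices} (Theorem 1). These prices either certify optimality or give a new bound on one optimal limit (Theorem 2).
\item All optimal limits are found exactly in at most $d\log_2(N+1)+1$ rounds, with a number of arithmetic operations polynomial in $\log N$ and the size of the model description (Theorem 3). To our knowledge, no such bound was known for Markov-modulated admission control. The result covers the cognitive DC when its total cost rate is convex (Corollary 1).
\item For discounted problems, a rounded version finds an $\varepsilon$-optimal policy in polynomial time on a Turing machine, with polynomial dependence on $\log(1/\varepsilon)$. If each decision is followed by a strictly convex cost, it locates every limit to within one (Theorem 4).
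\item Two barriers are established for the general class (Proposition 1). Determining the last unit of a limit would determine the sign of an entry of a matrix power, and dropping convexity makes the problem NP-hard.
\end{enumerate}

\section{Model Description and Analysis}
We first recall the DC model and then place it in the general class that the algorithm solves. Throughout, $\Delta h(n)=h(n+1)-h(n)$.

\subsection{The Cognitive DC Model}
The model of \cite{NZL} has the following parts. All arrival and service rates are positive.
\begin{enumerate}
\item There are $C=bN_1$ VMs. The state $(n_1,n_2)$ counts the online and batch tasks present.
\item Online tasks arrive in a Poisson stream of rate $\lambda_1$. Each takes $b$ VMs and finishes at rate $b\mu_1$. An arrival is lost if $n_1=N_1$. Otherwise it preempts
\[
C_v(n_1,n_2)=\min\{b,(n_2+bn_1+b-C)^+\}
\]
batch tasks. We put $C_v(N_1,n_2)=0$.
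\item Batch tasks arrive in a Poisson stream of rate $\lambda_2$ and may be admitted or rejected. Each needs one VM, finishes at rate $\mu_2$, and waits while it has no VM. We impose $n_2\le N$ for now and remove this restriction in Corollary 1.
\item An admission earns $R\ge0$, a preemption costs $r\ge0$, and holding costs accrue at a rate $f(n_1,n_2)$ that is nondecreasing in $n_2$. The objective is the expected reward discounted at rate $\alpha>0$, or the long-run average reward, which we denote by $\alpha=0$.
\end{enumerate}
Charging preemptions at their expected rate gives the total cost rate
\begin{equation}\label{cost}
c(n_1,n_2)=f(n_1,n_2)+\lambda_1rC_v(n_1,n_2).
\end{equation}
We assume that $c$ is convex in $n_2$.

{\bf Remark 1:} For $n_1<N_1$, the function $C_v(n_1,\cdot)$ has one concave kink, at $n_2=C-bn_1$. The assumption therefore holds if $f$ is convex in $n_2$ and its slope rises by at least $\lambda_1r$ at that point. This includes $r=0$ and the numerical setting of \cite{NZL}. Theorem 1 of \cite{NZL} is stated for all convex increasing $f$, and its proof treats the states in which all VMs are busy. We do not use that theorem.

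\subsection{The General Markov Decision Process and its Components}
A state $(i,n)$ consists of a \emph{node} $i\in\{1,\dots,m\}$ and a \emph{level} $n\in\{0,\dots,N\}$, where $N\ge1$. The node records the environment and the current event. There are three kinds of node.
\begin{enumerate}
\item At a \emph{chance node} $i$, a convex cost $c_i(n)$ is paid and the process moves to $(j,n)$ with probability $p_{ij}$. It stops with probability $1-\sum_jp_{ij}$. If this probability is positive, $i$ is called a \emph{leak}.
\item At a \emph{service node} $i$, the level falls by one with probability $\sigma_i(n)$, and the process moves to a fixed successor $i'$. The function $\sigma_i$ is concave and nondecreasing, with $\sigma_i(0)=0<\sigma_i(1)$.
\item At a \emph{gate} $g$, the controller acts and the process moves to a fixed successor $g'$. At an \emph{up gate}, the controller may raise the level by one and collect the price $R_g$. At a \emph{down gate}, it may lower the level by one and pay $R_g$. The level must stay in $\{0,\dots,N\}$. There are $d\ge1$ gates.
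\end{enumerate}
If service nodes are present, we also require every $c_i$ to be nondecreasing and every $R_g$ to be nonnegative.

The sequence of nodes is an uncontrolled Markov chain, with transition matrix $\Pi$. We minimize costs minus rewards under one of two criteria.
\begin{itemize}
\item In the \emph{discounted case}, a leak can be reached from every node. The criterion is the expected total until stopping.
\item In the \emph{average case}, there are no leaks, $\Pi$ is irreducible, and some cycle of nodes contains a service node and no gate. The criterion is the long-run average per step.
\end{itemize}

The model is described by a partition of $\{0,\dots,N-1\}$ into $K$ intervals. On each interval, every $\Delta c_i(n)$ is a given polynomial of degree at most $D$, and every pair $(\sigma_i(n),\sigma_i(n+1))$ is constant. Table I lists the size parameters.

\begin{table}[h]
\caption{Size parameters}
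\centering
\begin{tabular}{|c|l|}
\hline
$m$, $d$ & Numbers of nodes and of gates\\\hline
$N$ & Highest level, written in binary\\\hline
$K$, $D$ & Number of intervals and degree of the marginal costs\\\hline
$L$ & Bit length of the description, for rational data with all coefficients listed\\\hline
\end{tabular}
\end{table}

The DC has this form after uniformization \cite{Put}. Put $\Lambda=\alpha+\lambda_1+\lambda_2+C\mu_1+C\mu_2$. For each $i=0,\dots,N_1$, take a chance node $O_i$ with cost $c(i,n)/\Lambda$ and an up gate $A_i$ with price $R$. For $i<N_1$, also take a service node $S_i$ with $\sigma(n)=\min\{1,n/(C-bi)\}$. Both $A_i$ and $S_i$ have successor $O_i$. From $O_i$ the process moves to $O_{i+1}$, $O_{i-1}$, $A_i$ and $S_i$, where these exist, with probabilities
\[
\lambda_1/\Lambda,\qquad ib\mu_1/\Lambda,\qquad\lambda_2/\Lambda,\qquad(C-bi)\mu_2/\Lambda .
\]
It stops with probability $\alpha/\Lambda$ and otherwise stays at $O_i$. Thus $m=3N_1+2$ and $d=N_1+1$. When $\alpha=0$, the required cycle is $O_0,S_0,O_0$.

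{\bf Remark 2:} Several other discounted problems fit this class. Task classes with different rewards need one gate per class and environment state. Service rate control, as in \cite{KLT} but with a finite menu, needs one down gate per rate increment and environment state, priced at the slope of the convex effort cost. In storage problems such as \cite{Sec}, the level may change by several units per period at a convex cost. With integer levels this is a series of gates, one for each unit that may be added or removed. Convexity ensures that nothing is gained by using the units out of order or by moving in both directions.

\section{Optimal State-related Control Limit Policies}
A vector $T\in\{0,\dots,N\}^d$ defines a \emph{control limit policy}. It raises the level at an up gate $g$ exactly when $n<T_g$, and lowers it at a down gate exactly when $n>T_g$.

\subsection{Marginal Costs}
The dynamic programming operator $\mathcal B$ is
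\[
(\mathcal Bv)_i(n)=\begin{cases}
c_i(n)+\sum_jp_{ij}v_j(n),&\text{chance node},\\
(1-\sigma_i(n))v_{i'}(n)+\sigma_i(n)v_{i'}(n-1),&\text{service node},\\
\min\{v_{i'}(n),\,v_{i'}(n+1)-R_i\},&\text{up gate},\\
\min\{v_{i'}(n),\,v_{i'}(n-1)+R_i\},&\text{down gate},
\end{cases}
\]
with infeasible terms omitted. Write $u_i(n)=\Delta v_i(n)$ for $0\le n<N$. If $v$ is convex in $n$, taking differences in $v=\mathcal Bv$ gives, for the three kinds of node,
\begin{align}
u_i(n)&=\Delta c_i(n)+\textstyle\sum_jp_{ij}u_j(n),\label{chance}\\
u_i(n)&=(1-\sigma_i(n+1))u_{i'}(n)+\sigma_i(n)u_{i'}(n-1),\label{service}\\
u_g(n)&=\med\{u_{g'}(n+s_g-1),\,R_g,\,u_{g'}(n+s_g)\}.\label{gate}
\end{align}
Here $\med$ is the median, $s_g=1$ for an up gate, and $s_g=0$ for a down gate. The last term of (\ref{service}) is absent at $n=0$. In all statements about gates we put $u(-1)=-\infty$ and $u(N)=+\infty$.

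At chance and service nodes, let $Pu$ denote the right side of (\ref{chance}) or (\ref{service}) without $\Delta c_i$. The coefficients of $P$ are nonnegative, and each row sums to at most one.

We will use two elementary facts. First,
\begin{equation}\label{medineq}
\med\{a_1,a_2,a_3\}-\med\{a_1',a_2',a_3'\}\le\max_k(a_k-a_k'),
\end{equation}
where an infinite argument common to both medians is left out of the maximum. Second, (\ref{service}) implies, for $0\le n\le N-2$,
\begin{equation}\label{second}
\Delta u_i(n)=(1-\sigma_i(n+2))\Delta u_{i'}(n)+\sigma_i(n)\Delta u_{i'}(n-1)-\Delta^2\sigma_i(n)\,u_{i'}(n),
\end{equation}
and $0\le-\Delta^2\sigma_i(n)\le1$.

All our comparisons rest on the following maximum principle.

{\bf Lemma 1:} Let $z_i(n)$, $0\le n<N$, satisfy $z\le Pz$ at chance and service nodes, and
\[
z_g(n)\le\max\{0,\ \max_kz_{g'}(k)\}
\]
at gates. Then $z\le0$.

\emph{Proof:} Suppose the maximum $M$ of $z$ is positive. Let $I$ be the set of nodes at which it is attained. For $i\in I$, let $\ell(i)$ be the lowest level attaining it.

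If $i\in I$ is a chance node, it is not a leak, and every successor $j$ lies in $I$ with $\ell(j)\le\ell(i)$. If $i\in I$ is a gate, then $i'\in I$. If $i\in I$ is a service node and $\ell=\ell(i)$, the coefficients in (\ref{service}) must sum to one. Hence $\sigma_i(\ell)=\sigma_i(\ell+1)>0$, so $\ell\ge1$ and $z_{i'}(\ell-1)=M$.

Thus $I$ is closed under transitions and contains no leak, which is impossible in the discounted case. In the average case, $I$ contains every node, and $\ell$ strictly decreases around the gate-free cycle. This is also impossible. \hfill$\blacksquare$

The next lemma is the usual convexity argument \cite{Koole}, written in the form that we need.

{\bf Lemma 2:} Equations (\ref{chance})--(\ref{gate}) have a unique solution $u^*$, and it is nondecreasing in $n$. The policy $T$ is optimal among all policies if
\begin{equation}\label{opt}
u^*_{g'}(T_g-1)\le R_g\le u^*_{g'}(T_g)\qquad\text{for every gate }g.
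\end{equation}

\emph{Proof:} By (\ref{medineq}), the difference of two solutions satisfies Lemma 1. This gives uniqueness.

Let $u^{(k)}=\Delta(\mathcal B^k0)$. By induction, $u^{(k)}$ is nondecreasing in $n$, it is nonnegative if there are service nodes, and $u^{(k+1)}$ is obtained by inserting $u^{(k)}$ in the right sides of (\ref{chance})--(\ref{gate}). The induction uses (\ref{second}) at service nodes and monotonicity of the median at gates. In the discounted case, $\mathcal B^k0$ converges to the optimal cost $v$, and we take $u^*=\Delta v$.

In the average case, $u^{(1)}\ge0=u^{(0)}$, so the iterates increase with $k$. Consider the linear system formed by (\ref{chance}), (\ref{service}) and $u_g(n)=R_g+u_{g'}(N-1)$. Lemma 1 shows that it is nonsingular and that its solution is nonnegative. That solution bounds all the iterates by induction, so they converge to a solution $u^*$.

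Put $w_i(n)=\sum_{k<n}u_i^*(k)$. Then $(\mathcal Bw-w)_i(n)=a_i$ does not depend on $n$. Since $\Pi$ is irreducible, there are a scalar $\gamma$ and a vector $\kappa$ with $a+\Pi\kappa=\gamma+\kappa$. Hence $v=w+\kappa$ satisfies the average-cost optimality equation $\mathcal Bv=v+\gamma$.

In both cases, (\ref{opt}) says that $T$ attains the minimum in $\mathcal Bv$ at every state, so $T$ is optimal \cite{Put}. \hfill$\blacksquare$

We call $T_g$ an \emph{optimal limit} if it satisfies (\ref{opt}).

\subsection{Supporting Prices}
We now fix an arbitrary $T$ and look for prices that make it optimal. For $\rho\in\mathbb R^d$, let $\hat u$ solve (\ref{chance}), (\ref{service}) and
\begin{equation}\label{lin}
\hat u_g(n)=e_g(n+s_g),\qquad
e_g(k)=\begin{cases}\hat u_{g'}(k),&0\le k<T_g,\\ \rho_g,&k=T_g,\\ \hat u_{g'}(k-1),&T_g<k\le N.\end{cases}
\end{equation}
These are the marginal costs of the policy $T$ at prices $\rho$. The sequence $e_g$ is the sequence $\hat u_{g'}$ with $\rho_g$ inserted at position $T_g$.

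This system is linear, with a nonnegative coefficient matrix $P_T$. By Lemma 1, $z\le P_Tz$ implies $z\le0$. By the Perron--Frobenius theorem, $P_T$ therefore has spectral radius less than one. Consequently
\[
x_g(\rho)=\hat u_{g'}(T_g-1),\qquad y_g(\rho)=\hat u_{g'}(T_g)
\]
are affine functions in which every $\rho_h$ has a nonnegative coefficient. The exceptions are $x_g=-\infty$ if $T_g=0$ and $y_g=+\infty$ if $T_g=N$.

We say that $\rho$ \emph{supports} $T$ if every gate is in one of three cases:
\begin{equation}\label{cases}
\text{(a) }\rho_g=x_g(\rho)>R_g;\qquad
\text{(b) }x_g(\rho)\le\rho_g=R_g\le y_g(\rho);\qquad
\text{(c) }\rho_g=y_g(\rho)<R_g.
\end{equation}
In words, a price is changed only when the true price fails to justify the limit, and then only to the point of indifference.

{\bf Theorem 1:} Every $T$ has a unique supporting vector $\rho$. Given the maps $x_g$ and $y_g$, it can be found by solving at most $(d+1)^2$ linear systems of order $d$. The corresponding $\hat u$ is nondecreasing in $n$, satisfies $x_g\le\rho_g\le y_g$, and solves (\ref{chance})--(\ref{gate}) with $\rho$ in place of $R$. In particular, $T$ is optimal at the prices $\rho$.

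\emph{Proof:} We proceed in three steps.

{\bf Step 1:} Take disjoint sets $X,Y$ of gates, with $x_g$ finite on $X$ and $y_g$ finite on $Y$. Consider the system
\begin{equation}\label{small}
\rho_g=x_g(\rho)\ \ (g\in X),\qquad\rho_g=y_g(\rho)\ \ (g\in Y),\qquad\rho_g=R_g\ \ \text{otherwise}.
\end{equation}
Write it as $\rho=a+B\rho$ with $B\ge0$.

Suppose $\zeta\le B\zeta$, and let $z$ solve (\ref{chance}), (\ref{service}) and (\ref{lin}) with zero costs and prices $\zeta$. Each $\zeta_g$ is at most $0$ or at most a value of $z_{g'}$. Lemma 1 gives $z\le0$, and hence $\zeta\le0$. So $B$ has spectral radius less than one. The solution of (\ref{small}) is therefore unique. It lies below every $\rho$ with $\rho\ge a+B\rho$, and above every $\rho$ with $\rho\le a+B\rho$.

{\bf Step 2:} Start with $X=\emptyset$ and run two nested loops.
\begin{itemize}
\item \emph{Inner loop.} Set $Y=\emptyset$ and solve (\ref{small}). While some $g\notin X\cup Y$ has $y_g(\rho)<R_g$, add it to $Y$ and solve again.
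\item \emph{Outer loop.} When the inner loop ends, look for $g\notin X$ with $x_g(\rho)>R_g$. If there is one, add it to $X$ and restart the inner loop. Otherwise stop.
\end{itemize}
At most $(d+1)^2$ systems are solved. By Step 1, each addition to $Y$ lowers $\rho$, so $y_g(\rho)<R_g$ remains true on $Y$. Each inner loop thus ends with
\[
\rho_g=\min\{R_g,y_g(\rho)\}\qquad(g\notin X).
\]
After the next addition to $X$, this vector satisfies $\rho\le a+B\rho$ for the new $X$ and every admissible $Y$. Hence the vectors at the ends of successive inner loops increase, and $x_g(\rho)>R_g$ remains true on $X$. At termination, (a) holds on $X$, (c) holds on $Y$, and (b) holds elsewhere.

{\bf Step 3:} Let $\rho$ be any supporting vector. Each $\rho_g$ equals $R_g$ or a value of $\hat u_{g'}$. If there are service nodes, Lemma 1 therefore applies to $-\hat u$ and gives $\hat u\ge0$.

Put $z_i(n)=(\hat u_i(n)-\hat u_i(n+1))^+$ for $n<N-1$, and $z_i(N-1)=0$. Convexity of the costs and (\ref{second}) give $z\le Pz$ at chance and service nodes. At a gate, each difference $e_g(k)-e_g(k+1)$ is one of
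\[
\hat u_{g'}(n)-\hat u_{g'}(n+1),\qquad x_g-\rho_g,\qquad\rho_g-y_g .
\]
By (\ref{cases}), each of the last two is nonpositive or equals $x_g-y_g$, which has the first form. Lemma 1 gives $z=0$.

Thus $\hat u$ is nondecreasing, and (\ref{cases}) gives $x_g\le\rho_g\le y_g$. It follows that $e_g$ is nondecreasing, so (\ref{lin}) agrees with (\ref{gate}) at price $\rho_g$. By Lemma 2, $T$ is optimal at these prices.

Finally, $\rho_g=\med\{x_g,R_g,y_g\}$. For two supporting vectors, (\ref{medineq}) and Lemma 1 show that the two functions $\hat u$ coincide. Hence the vectors coincide. \hfill$\blacksquare$

{\bf Remark 3:} For a single queue with one limit, the rewards that make the limit optimal form the interval given by Naor's inequalities \cite{Naor}, and $\rho$ is the point of this interval nearest to $R$. The loops in Step 2 adapt classical methods for complementarity problems with $Z$-matrices \cite{Cha,Pang}.

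\section{Bound Analysis and Exact Computation}
Integers $0\le\lo_g\le\hi_g\le N$ are called \emph{valid bounds} if
\begin{equation}\label{valid}
u^*_{g'}(\lo_g-1)\le R_g\le u^*_{g'}(\hi_g).
\end{equation}
Since $u^*$ is nondecreasing, an optimal limit then lies in $[\lo_g,\hi_g]$. The bounds $0$ and $N$ are always valid.

One might expect $\rho_g<R_g$ to mean that $T_g$ is too low. This can fail, because errors in the other limits distort $\rho_g$; Section V gives an example. The next theorem shows that the inference is sound for the largest discrepancy.

{\bf Theorem 2:} Let all bounds be valid, let $\lo\le T\le\hi$, and let $\rho$ support $T$. Define
\[
\delta^+=\max_{g:\,T_g>\lo_g}(\rho_g-R_g)^+,\qquad
\delta^-=\max_{g:\,T_g<\hi_g}(R_g-\rho_g)^+,
\]
where an empty maximum is zero. Then, at every state,
\begin{equation}\label{sandwich}
\hat u-\delta^+\le u^*\le\hat u+\delta^- .
\end{equation}
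Moreover:
\begin{enumerate}
\item If $\delta^+>0$ is attained at $g$, then $T_g-1$ is a valid {\bf upper bound} for gate $g$.
\item If $\delta^->0$ is attained at $g$, then $T_g+1$ is a valid {\bf lower bound} for gate $g$.
\item If $\delta^+=\delta^-=0$, then $T$ is optimal.
\end{enumerate}

\emph{Proof:} Put $z=\hat u-u^*-\delta^+$. The row sums of $P$ are at most one, so $z\le Pz$ at chance and service nodes. At a gate, Theorem 1 and (\ref{medineq}) give
\[
z_g(n)\le\max\{\max_kz_{g'}(k),\ \rho_g-R_g-\delta^+\}.
\]
The second term can be positive only if $T_g=\lo_g$ and $\rho_g>R_g$. In that event, case (a) gives $\rho_g=\hat u_{g'}(T_g-1)$, and validity gives $R_g\ge u^*_{g'}(T_g-1)$. The second term is then at most $z_{g'}(T_g-1)$. Lemma 1 yields $z\le0$.

Now put $z=u^*-\hat u-\delta^-$. The corresponding term $R_g-\rho_g-\delta^-$ can be positive only if $T_g=\hi_g$ and case (c) holds. It is then at most $z_{g'}(T_g)$. Lemma 1 applies again, and (\ref{sandwich}) follows.

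In 1), gate $g$ is in case (a), so
\[
u^*_{g'}(T_g-1)\ge\hat u_{g'}(T_g-1)-\delta^+=\rho_g-\delta^+=R_g .
\]
In 2), gate $g$ is in case (c), so $u^*_{g'}(T_g)\le\rho_g+\delta^-=R_g$.

In 3), we have $\hat u=u^*$. If $T_g>\lo_g$, then $u^*_{g'}(T_g-1)=x_g\le\rho_g\le R_g$. If $T_g=\lo_g$, validity gives the same conclusion. The other inequality in (\ref{opt}) follows symmetrically. \hfill$\blacksquare$

{\bf Algorithm:} Start with $\lo_g=0$ and $\hi_g=N$ for every gate, and repeat the following round.
\begin{enumerate}
\item Set $T_g=\lfloor(\lo_g+\hi_g)/2\rfloor$ for every gate, and compute the supporting prices of $T$.
\item If $\delta^+>0$, set $\hi_g=T_g-1$ for a gate attaining it.
\item Otherwise, if $\delta^->0$, set $\lo_g=T_g+1$ for a gate attaining it.
\item Otherwise, return $T$.
\end{enumerate}

It remains to perform a round without visiting all the levels. We use the doubling idea of logarithmic reduction \cite{LR}; a related compression of counter intervals appears in \cite{AMNR}. An arithmetic operation is an addition, subtraction, multiplication, division or comparison.

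{\bf Lemma 3:} For any $T$, all the maps $x_g$ and $y_g$ can be computed in $O((K+d)(m+D)^3\log(N+1))$ arithmetic operations.

\emph{Proof:} The matrix $P_T$ describes a Markov chain that moves at most one level per step and has finite expected lifetime. Mark the endpoints of the $K$ intervals, and all levels $T_g-1$ and $T_g$ that lie in $\{0,\dots,N-1\}$. At most $2K+2d$ levels are marked. On each run of unmarked levels, the vector $\hat u(n)\in\mathbb R^m$ satisfies
\[
\hat u(n)=\varphi(n)+P_{-}\hat u(n-1)+P_{0}\hat u(n)+P_{+}\hat u(n+1),
\]
with constant matrices and a vector $\varphi$ of polynomials of degree at most $D$.

For a block $a+1,\dots,a+\ell$ inside a run, solving these equations gives
\begin{equation}\label{block}
\begin{pmatrix}\hat u(a+1)\\ \hat u(a+\ell)\end{pmatrix}
=G_\ell\begin{pmatrix}\hat u(a)\\ \hat u(a+\ell+1)\end{pmatrix}+\beta_\ell(a).
\end{equation}
The matrix $G_\ell$ contains exit probabilities and does not depend on $a$. The vector $\beta_\ell(a)$ is a fixed linear combination of the entries of $\varphi(a+1),\dots,\varphi(a+\ell)$. Its entries are thus polynomials in $a$ of degree at most $D$. The case $\ell=1$ requires only the inverse of $I-P_0$.

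To join adjacent blocks of lengths $\ell$ and $\ell'$, use their relations (\ref{block}) to eliminate $\hat u(a+\ell)$ and $\hat u(a+\ell+1)$. The matrix to invert is $I-\Gamma$, of order $2m$, where $\Gamma$ takes the chain from one crossing of the common boundary to the next. It is invertible, because the row sums of $\sum_k\Gamma^k$ are at most the largest expected lifetime. Including the polynomial shift $a\mapsto a+\ell$, one join costs $O((m+D)^3)$ operations. By doubling and binary expansion, a whole run needs $O(\log(N+1))$ joins.

Substituting (\ref{block}) for every run leaves a block tridiagonal system on the marked levels. It has $d+1$ right sides, one for the costs and one for each $\rho_g$. Block elimination solves it in $O((K+d)m^3)$ operations. Each pivot is the identity minus a matrix of return probabilities, and its inverse obeys the same lifetime bound. \hfill$\blacksquare$

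{\bf Theorem 3:} For every model of Section II-B, discounted or average, the algorithm returns an optimal policy after at most $d\lfloor\log_2(N+1)\rfloor+1$ rounds. It uses
\[
O\big(d(K+d)(m+D)^3\log^2(N+1)+d^6\log(N+1)\big)
\]
arithmetic operations, whatever the values of the probabilities, costs and prices.

\emph{Proof:} By Theorem 2, the bounds stay valid and the returned policy is optimal. Every round except the last replaces an interval of $k\ge2$ candidates by a nonempty interval of at most $\lfloor k/2\rfloor$ candidates. This happens at most $\lfloor\log_2(N+1)\rfloor$ times per gate. A round consists of Lemma 3 and the $O(d^5)$ operations of Theorem 1. \hfill$\blacksquare$

We now return to the DC, including the unlimited buffer of \cite{NZL}.

{\bf Corollary 1:} Let $\alpha\ge0$. Suppose that each $f(n_1,\cdot)$ is nondecreasing and consists of finitely many polynomial pieces, and that (\ref{cost}) is convex in $n_2$.
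\begin{enumerate}
\item Under the restriction $n_2\le N$, all optimal limits are found in at most $(N_1+1)\lfloor\log_2(N+1)\rfloor+1$ rounds. The number of arithmetic operations is polynomial in $C$, $\log N$, and the number and degree of the pieces.
\item Suppose that $f(n_1,n_0+1)-f(n_1,n_0)\ge h>\alpha R$ for some $n_0\ge C$ and all $n_1$. Then the limits computed for
\begin{equation}\label{Nbound}
N=n_0+1+\left\lfloor\frac{C\mu_2R}{h-\alpha R}\right\rfloor
\end{equation}
are less than $N$ and are optimal for the unlimited buffer.
\end{enumerate}

\emph{Proof:} For 1), make each level below $C$ a separate interval and apply Theorem 3.

For 2), take any buffer $N'\ge N$ and write $u_i=u^*_{O_i}$. For $n_0\le n<N'$, equations (\ref{chance}) and (\ref{service}) give
\[
\alpha u_i(n)=\Delta c(i,n)+\lambda_2[u^*_{A_i}(n)-u_i(n)]-(C-bi)\mu_2[u_i(n)-u_i(n-1)]+\sum_jq_{ij}[u_j(n)-u_i(n)],
\]
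where $q_{ij}$ are the transition rates of $n_1$. The term with $\lambda_2$ is nonnegative by (\ref{gate}). Let $w(n)=\min_iu_i(n)$, which is nonnegative and nondecreasing. At a minimizing $i$ we obtain
\[
C\mu_2[w(n)-w(n-1)]\ge h-\alpha w(n).
\]
If $w(N-1)\le R$, summing over $n_0\le n<N$ gives $w(N-1)>R$, a contradiction. So $w(N-1)>R$, and all optimal limits are less than $N$. The restriction of $u^*$ to levels below $N$ then solves (\ref{chance})--(\ref{gate}) for buffer $N$. By uniqueness, the computed $T$ is optimal for every $N'\ge N$.

Let $\alpha>0$, and take any policy for the unlimited buffer. Modify it to reject all tasks once the level has reached $N'$. Arrivals are Poisson and costs grow polynomially, so its reward converges to the original reward as $N'\to\infty$. Hence $T$ is optimal for the unlimited buffer.

For $\alpha=0$, one buffer $N'$ satisfies the bound (\ref{Nbound}) for all small positive discount rates. Some vector $T'\le N'$ is therefore optimal for the unlimited buffer along a sequence of rates tending to zero. The lower limit of the average reward of any policy is at most the lower limit of its discounted reward times the discount rate. So $T'$ is average optimal. The policy $T$ is at least as good, since it is average optimal for buffer $N'$. \hfill$\blacksquare$

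The exact numbers in Theorem 3 can have exponentially many digits. Under discounting, polynomially many digits suffice for the following guarantee.

{\bf Theorem 4:} Consider a discounted model of Section II-B with rational data, and let $0<\varepsilon<1$. A control limit policy whose cost is within $\varepsilon$ of the optimum from every state can be found in $\poly(L,\log(1/\varepsilon))$ bit operations. The optimal cost from a given state can be found to within $\varepsilon$ in the same time. If the successor of every gate is a chance node with strictly convex cost, then $\poly(L)$ bit operations locate every optimal limit to within one.

\emph{Proof:} See the Appendix.

The last statement applies to the discounted DC when (\ref{cost}) is strictly convex. The next result explains the remaining unit of uncertainty and the role of convexity.

{\bf Proposition 1:}
\begin{enumerate}
\item From a square integer matrix $A$ and an integer $\ell\ge1$ in binary, one can construct in polynomial time a discounted model with strictly convex costs and one gate. Its optimal limit is $\ell$ if $(A^\ell)_{11}>0$, and $\ell+1$ if $(A^\ell)_{11}<0$.
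\item If the costs need not be convex, computing the optimal discounted cost to within a given $\varepsilon$ is NP-hard, even with one gate.
\end{enumerate}

\emph{Proof:} All service nodes below have $\sigma(n)=1$ for $n\ge1$.

1) Split $A=A^+-A^-$ into its positive and negative parts, and put $\theta=1/(2+2\sum_{i,j}|A_{ij}|)$. Start with the matrix
\[
\theta\begin{pmatrix}A^+&A^-\\A^-&A^+\end{pmatrix}.
\]
Append a zero row, and then a column that makes every row sum equal to $1/2$. Call the result $Q$. Let $\omega=(\mathbf e,-\mathbf e,0)$, where $\mathbf e$ is the first unit vector. Then $(Q^\ell\omega)_1=\theta^\ell(A^\ell)_{11}$.

Chance node $i$ has cost $n^2+3n+\omega_i1_{\{n\ge1\}}$. With probability $Q_{ij}$, it leads to a service node with successor $j$. Induction in (\ref{chance}) and (\ref{service}) gives $u^*_i(n)=4n+4+(Q^n\omega)_i$. Take $N=\ell+1$, and add an up gate with successor $1$ and price $4\ell+4$. The claim follows from (\ref{opt}).

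2) We use the encoding by primes from \cite{SM}. Take a 3-CNF formula with $k$ clauses. Assign the first primes to its variables, and let $N$ be their product. An integer $t$ makes a variable true when the corresponding prime divides $t$. Every assignment arises from some $t\in\{1,\dots,N\}$. For a given clause, let $\chi(t)$ indicate that $t$ violates it. This function has period $M$, the product of the primes in the clause, which is polynomially bounded.

Put $\eta=1/(4kN(N+1))$. For each clause, build a cycle of $M$ chance nodes, each followed by a service node. The $t$-th chance node costs $(1+\chi(t)-\chi(t-1))1_{\{n\ge1\}}$ and stops the process with probability $\eta$. Start at level $1$ at an up gate with price $1$. Its successor has no cost and returns to the gate with probability $1-\eta$. Otherwise it moves to the first node of the cycle of a uniformly chosen clause.

If the cycle is entered at level $n$ and stopping is ignored, the net cost is $1-\chi(0)+\chi(n)$. Stopping lowers the expected cost by at most $N(N+1)\eta$. Let $\kappa$ be the mean of $1-\chi(0)$ over the clauses. If the formula is satisfiable, the controller reaches a satisfying level except with probability at most $N\eta$. The optimum is then at most $\kappa+1/(4k)$. Otherwise every level violates some clause, and the optimum is at least $\kappa+3/(4k)$. \hfill$\blacksquare$

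{\bf Remark 4:} We know of no polynomial-time algorithm for the sign problem in 1) in arbitrary dimension; low dimensions are studied in \cite{GOW}. Proposition 1 concerns the general class. It does not assert hardness for the DC itself.

\section{Numerical Analysis}
\subsection{A Complete Run}
The following example is small enough to check by hand. Take $C=b=1$, $\lambda_1=\mu_1=\lambda_2=1$, $\mu_2=2$, $f=n_2$, $r=0$, $R=4$, $\alpha=0$ and $N=6$. There are $49$ control limit policies $T=(T_0,T_1)$. With $\hat u_i=\hat u_{O_i}$, the equations are (\ref{lin}) and
\begin{align*}
4\hat u_0(n)&=1+\hat u_{A_0}(n)+2\hat u_0(n-1)+\hat u_1(n),\\
2\hat u_1(n)&=1+\hat u_{A_1}(n)+\hat u_0(n),
\end{align*}
where the term $\hat u_0(n-1)$ is absent at $n=0$. Table II shows the run.

\begin{table}[h]
\caption{Rounds of the algorithm for $R=4$}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Round & Bounds on $T_0$ & Bounds on $T_1$ & Trial $T$ & Supporting prices & Conclusion\\\hline
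1 & $[0,6]$ & $[0,6]$ & $(3,3)$ & $(83/16,\ 99/16)$ & $T_1\le2$\\\hline
2 & $[0,6]$ & $[0,2]$ & $(3,1)$ & $(9/2,\ 4)$ & $T_0\le2$\\\hline
3 & $[0,2]$ & $[0,2]$ & $(1,1)$ & $(11/4,\ 15/4)$ & $T_0\ge2$\\\hline
4 & $[2,2]$ & $[0,2]$ & $(2,1)$ & $(4,\ 4)$ & optimal\\\hline
\end{tabular}
\end{table}

In the last round,
\[
\hat u_0(1)=\tfrac{56}{17}<4<\tfrac{73}{17}=\hat u_0(2),\qquad
\hat u_1(0)=\tfrac{59}{17}<4<\tfrac{73}{17}=\hat u_1(1),
\]
which confirms (\ref{opt}). In round 3 both supporting prices are below $R$, although $T_1=1$ is already correct. Raising both lower bounds would have excluded the optimum. This is why Theorem 2 uses only the largest discrepancy.

\subsection{Growth of the Number of Rounds}
The main example of \cite{NZL} has $C=10$, $b=5$, $\mu_2=8$, $\alpha=0.1$, $R=5$, $\lambda_1r=0.5$ and $f=n_1^2+n_2^2$. Its total cost rate is strictly convex. The upper bound of \cite{NZL} evaluates to $200$. Taking $n_0=10$ and $h=21$ in (\ref{Nbound}) gives $N=30$, so at most $13$ rounds determine all three limits. If $R$ is raised to $10^{12}$, then $n_0=10^{11}$ gives $N+1<2^{37}$, and at most $109$ rounds suffice.

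\section{Conclusion and Discussion}
For the convex single-buffer problems of Section II, lower and upper bounds on the control limits can be tightened until the optimum is found. Each round computes the prices at which a trial policy would be optimal and then halves one of the $d$ intervals. The number of arithmetic operations is polynomial in $\log N$ and the size of the description. In particular, the limits of a cognitive DC with a convex, piecewise polynomial total cost rate can be computed exactly.

Three restrictions remain. First, we do not cover a DC whose interruption cost is large enough to make (\ref{cost}) nonconvex. Second, the work is polynomial in $C$ rather than $\log C$, and a move of several units needs one gate per unit. Third, exactness is proved for unit-cost arithmetic. The bit complexity result is approximate and is proved only under discounting.

\appendix[Verification of Theorem 4]
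Let $H$ be the largest row sum of $(I-\Pi)^{-1}$, which is the largest expected number of steps before stopping. By Cramer's rule, $1\le H\le2^{\poly(L)}$.

{\bf Step A-1:} If every inequality in Lemma 1 holds up to an additive error $\xi\ge0$, then
\begin{equation}\label{stab}
z\le H\xi .
\end{equation}
Indeed, the vector $Z_i=\max\{0,\max_nz_i(n)\}$ satisfies $Z\le\xi+\Pi Z$.

{\bf Step A-2:} Fix $0<\eta<1$. We first compute approximate supporting prices.

The chain in Lemma 3 has expected lifetime at most $H$. Hence every inverse used there has norm at most $H$, every exit probability is at most one, and all other intermediate values, including polynomial coefficients, are at most $2^{\poly(L)}$ in absolute value. Each matrix addition, multiplication or inversion therefore magnifies a sufficiently small absolute error by at most $2^{\poly(L)}$. There are polynomially many such steps. Fixed-point arithmetic with $\poly(L)+p$ bits thus gives all coefficients of $x_g$ and $y_g$ to within $2^{-p}$.

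Replace each coefficient of a price by a nonnegative rational lower estimate. Every matrix $B$ in (\ref{small}) is then replaced by a matrix $\tilde B$ with $0\le\tilde B\le B$. Step 2 of Theorem 1 uses only nonnegativity and a spectral radius below one. We can therefore run it on the rounded data in exact rational arithmetic, in polynomial time.

The argument of Step 1 of that theorem, with (\ref{stab}) in place of Lemma 1, shows that $\zeta=\mathbf 1+B\zeta$ implies $\zeta\le H+1$. Thus $\|(I-\tilde B)^{-1}\|_\infty\le H+1$, and the computed $\rho$ is bounded by $2^{\poly(L)}$.

Take $p=\poly(L)+\lceil\log_2(1/\eta)\rceil$. Let $\hat u$, $x_g$ and $y_g$ be the exact quantities belonging to the computed $\rho$. In (\ref{cases}), the relations between $\rho_g$ and $R_g$ now hold exactly, and those between $\rho_g$ and $x_g$ or $y_g$ hold up to $\eta$.

{\bf Step A-3:} Repeat Step 3 of Theorem 1 using (\ref{stab}). If there are service nodes, it gives $\hat u\ge-H\eta$. The function $(\hat u_i(n)-\hat u_i(n+1))^+$ then satisfies Lemma 1 up to $H\eta$, so it is at most $H^2\eta$. Hence $e_g(k)-e_g(k+1)\le2H^2\eta$. With $\eta'=2NH^2\eta$, we obtain
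\[
e_g(k)\le e_g(k')+\eta'\qquad(k<k').
\]
It follows that $x_g-\eta'\le\rho_g\le y_g+\eta'$, and that $\hat u$ satisfies (\ref{gate}) at the prices $\rho$ up to $\eta'$.

{\bf Step A-4:} Run the algorithm with these approximate prices. Suppose that (\ref{valid}) holds up to $\xi\ge\eta'$ at the start of a round. In the proof of Theorem 2, the inequalities at gates hold up to $\eta'+\eta+\xi\le3\xi$. By (\ref{stab}), inequality (\ref{sandwich}) holds up to $3H\xi$. The three conclusions of that theorem then hold up to $3H\xi+\eta'\le4H\xi$.

There are still at most $k=d\lfloor\log_2(N+1)\rfloor+1$ rounds. The returned $T$ therefore satisfies (\ref{opt}) up to $\xi^*=(4H)^k\eta'$. Since $k\log H$ is polynomial in $L$, any prescribed $\xi^*$ is achieved in $\poly(L,\log(1/\xi^*))$ bit operations.

{\bf Step A-5:} Since $u^*$ is nondecreasing, every action of $T$ is within $\xi^*$ of the minimum in $\mathcal Bv$. The cost of $T$ thus exceeds the optimum by at most $H\xi^*$. Choose $\xi^*\le\varepsilon/(2H)$.

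The cost of $T$ solves a linear system of the kind treated in Lemma 3, with polynomials of degree at most $D+1$. Mark also level $N$ and the given initial level. The rounded elimination of Step A-2 then evaluates this cost to within $\varepsilon/2$.

Finally, suppose that each $g'$ is a chance node with strictly convex cost. By (\ref{chance}), the increments of $u^*_{g'}$ are at least $\min_n\Delta^2c_{g'}(n)\ge2^{-\poly(L)}$. Choose $\xi^*$ below all these minima. Then $u^*_{g'}(T_g-2)<R_g<u^*_{g'}(T_g+1)$ whenever these levels are in range. Every optimal limit therefore lies within one of $T_g$. \hfill$\blacksquare$

\end{document}
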